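\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\deq}{\triangleq}

\begin{document}

\title{A Trichotomy for Distributed Estimation of\\
Finite-State Functionals of a Uniform Binary Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly distributed string $W\in\{\pm1\}^d$ is observed by many processors through independent binary symmetric channels, and a remote estimator must find the output of a fixed finite automaton on input $W$. We determine the order of the total communication needed, for every automaton, when the error probability is a small enough constant and each processor has a large enough constant number of samples. The cost, maximized over lengths up to $d$, is $O(1)$, $\Theta(d)$ or $\Theta(d\log d)$ according as a finite group attached to the automaton is trivial, nontrivial abelian, or nonabelian. The converses hold for any constant number of samples and for fully interactive noiseless protocols. The matching schemes are noninteractive and tolerate channel noise. With the same prior and conventions, the same group decides whether a noisy broadcast network with a fixed schedule needs $O(1)$, $\Theta(d)$ or $\Theta(d\log\log d)$ transmissions. The main tools are a strong data processing inequality, a local additivity property of the log-likelihood ratio, and an exchange argument between two posterior samples.
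\end{abstract}

\section{Introduction}
In distributed estimation, the estimator often needs only a simple function of a high-dimensional parameter. This paper asks when such a function is cheaper to estimate than the parameter itself. We use the discrete model of Xu and Raginsky \cite[Example~2]{XR}. The parameter $W$ is uniform on $\{\pm1\}^d$, each processor has $n$ noisy samples of each coordinate, and the cost is the total communication. The functions we consider are all those computed by finite automata. Converses for estimating the parameter itself, or for testing simple hypotheses, can be found in \cite{XR,Duchi,Shamir,BGMNW,KJ}.

The closest earlier work is that of Goyal, Kindler and Saks \cite{GKS}, where the interactive version of this model is called a generalized noisy decision tree. They show that recovering all of $W$ takes $\Theta(d\log d)$ bits. They deduce that Gallager's $O(d\log\log d)$ scheme \cite{Gallager} for collecting the inputs of a noisy broadcast network is optimal. They also show that the Hamming weight, and hence the parity, has linear cost; see \cite{KM,Newman} for other functions of linear cost. Their superlinear converses require either a long output or a polynomially small error probability, and do not cover Boolean functions at constant error (cf.~\cite{DKMR}). Much more is known when each query reads a single coordinate \cite{FRPU,GLX}, but in that model parity already costs $\Theta(d\log d)$. Regular languages have been classified algebraically in other models of computation \cite{TT,AGS}.

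Two features separate our problem from estimating the parameter. First, the information $I(W;\Pi)$ in a transcript $\Pi$ is at most $d$ bits, and $O(d)$ bits of communication capture any fixed fraction of it. A bound on the contraction of $I(W;\Pi)$ therefore cannot by itself give a superlinear converse. Second, sensitivity to errors does not imply hardness. The linear-cost scheme for parity leaves a constant fraction of the coordinates uncertain, and each of them can change the answer. A converse has to say which global constraints a cheap protocol can impose on the posterior distribution.

We obtain such a statement from a local expansion. After a short extension of the protocol, the log-likelihood ratio for flipping one random coordinate is nearly additive in polynomially many other random flips. It follows that the combined ratio of two posterior samples barely changes when the samples exchange flips. A strong data processing inequality (SDPI) shows that, at a suitable scale, very many exchanges are possible. These two facts are incompatible with knowing a noncommutative product. The proof uses several known devices: level-$k$ inequalities \cite{OD}, the revealing of random coordinates to remove correlations \cite{Montanari,RT}, and duplicated variables from statistical mechanics \cite{Lebowitz}.

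Section~\ref{sec:est} proves the converse for products in a nonabelian group, and then the classification of all automata. The classification is for small constant error, and its linear upper bound needs a large enough constant $n$. Section~\ref{sec:bc} gives the classification for broadcast networks with a fixed schedule, where no condition on $n$ arises. In both models, one bit computed by a three-state automaton can cost as much, up to a constant factor, as all of $W$.

\section{Main tools}\label{sec:tools}

\noindent{\em Protocols.} Let $W$ be uniform on $\{\pm1\}^d$, let $\delta\in(0,1)$, and put $\Lambda\deq(1+\delta)/(1-\delta)$. Processor $i$ observes an array $X_i$ that contains $n$ samples of each $W_j$. Given $W$, all samples are independent, take values in $\{\pm1\}$, and have mean $\delta W_j$. In this section $n=1$.

A protocol proceeds in steps. At each step the transcript so far, which includes any public randomness, designates a processor. That processor writes one bit, depending on its samples, its private randomness and the transcript. At most $B$ bits are written, and the estimator sees the final transcript $\Pi$. The number $m$ of processors is unrestricted, but by labeling them in order of first appearance we may assume $m\le B$. Noisy links are a special case, since a processor can simulate its own channel. Given the public randomness, the likelihood factorizes:
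\begin{equation}\label{eq:rect}
p(\pi|w)=\prod_{i}p_i(w),\qquad p_i(w)=\E[f_i(\pi,X_i)\,|\,W=w],\qquad 0\le f_i\le1 .
\end{equation}
We write $w^j$ for $w$ with coordinate $j$ flipped, and $w^{jk}$ for $(w^j)^k$. Throughout, $J$ is uniform on $[d]$ and independent of the variables introduced before it. Logarithms are natural. In this section and in Theorem~\ref{th:group}, implied constants are absolute. We have not optimized the exponents.

\medskip
\noindent{\em An SDPI for a single flip.} Define the information cost and the flip divergence of a protocol by
\[
\cI\deq I(X^m;\Pi|W)\le B\log2,\qquad \cD\deq\E\log\frac{p(\Pi|W)}{p(\Pi|W^J)} .
\]
The following bound is of a standard kind \cite{Duchi,Shamir,GKS}; a proof is included in Appendix~\ref{app:sdpi}.
\begin{lemma}\label{lm:sdpi}
For every protocol, $\cD\le\kappa\,\cI/d$, where $\kappa\deq\frac12\Lambda(\Lambda-\Lambda^{-1})^2\le\Lambda^3$.
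\end{lemma}

\medskip
\noindent{\em Additivity of the log-likelihood ratio.} Let $F=(F_1,\ldots,F_t)$ be i.i.d.\ uniform on $[d]$ and independent of $(W,X^m,\Pi)$. Set $Z\deq W^{F_1\cdots F_t}$, which we abbreviate as $W^F$. Someone who is told $Z$ thus knows $W$ up to $t$ hidden flips. The next lemma is proved in Appendix~\ref{app:add}.
\begin{lemma}\label{lm:add}
Suppose that $d$ is large, $\Lambda\le\log d$ and $B\le d^{1.01}$. One can append to the protocol a stage that writes at most $d^{0.91}$ bits, so that the extended protocol has the following property. For every $t\le d^{0.01}$ there are functions $u_0,u_1$ with
\begin{equation}\label{eq:add}
\PP\left(\Big|\log\frac{p(\Pi|W^J)}{p(\Pi|W)}-u_0(\Pi,Z,J)-\sum_{l=1}^t u_1(\Pi,Z,J,F_l)\Big|>d^{-0.02}\right)\le d^{-0.02}.
\end{equation}
\end{lemma}

\medskip
\noindent{\em Two posterior samples.} Given $(\Pi,Z)$, let $F'$ be a conditionally independent copy of $F$. Define
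\[
S\deq\big(\Pi,\,Z,\,\{F_1,F_1'\},\ldots,\{F_t,F_t'\}\big),
\]
where the pairs are unordered. Thus $S$ offers two candidates for each hidden flip. The next lemma shows that a random flip of $W$ can be compensated by a second, widely spread flip, which is chosen without knowing the true candidates (see Appendix~\ref{app:comp}). Put $N\deq\lceil d^{0.001}\rceil$.
\begin{lemma}\label{lm:comp}
If \eqref{eq:add} holds and $d$ is large, there is a kernel $\rho(k|S,j)\le N^2/d$ on $[d]$ with the following property. Let $J'$ be drawn from $\rho(\cdot|S,J)$ using fresh randomness. Then the total variation distance between the laws of $(\Pi,W^{JJ'})$ and $(\Pi,W)$ is $O\big((\cD+1)/\log d\big)$.
\end{lemma}

Let $Q_S$ be the law of $(F,F')$ obtained by ordering each pair in $S$ with an independent fair coin. For some $t$, the true ordering is close to this one in normalized divergence (see Appendix~\ref{app:scale}).
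\begin{lemma}\label{lm:scale}
For every protocol and large $d$, there is an integer $t\in[d^{0.005},d^{0.01}]$ such that
\[
\E\,D\big(P_{F,F'|S}\,\|\,Q_S\big)=O(t\,\cD/\log d).
\]
\end{lemma}

\section{Results for distributed estimation}\label{sec:est}

We start with products in a group. Let $a_1,a_2$ be elements of a finite group $G$. Put $a_j=a_1$ for odd $j$ and $a_j=a_2$ for even $j$, and define
\[
\Gamma_j(w)\deq a_1^{(1+w_1)/2}\,a_2^{(1+w_2)/2}\cdots a_j^{(1+w_j)/2},\qquad \Gamma\deq\Gamma_d ,
\]
with $\Gamma_0$ the identity.

\begin{theorem}\label{th:group}
There is an absolute constant $c_0>0$ such that the following holds. Suppose that $a_1a_2\ne a_2a_1$, $n=1$, $\Lambda\le\log d$, and $d$ is large enough in terms of $|G|$. For every protocol with $B\le d^{1.01}$ and every estimator $\widehat\Gamma(\Pi)$,
\[
\PP\big(\widehat\Gamma\ne\Gamma(W)\big)\ \ge\ c_0-\frac{\kappa\,\cI}{d\log d}.
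\]
\end{theorem}
\begin{IEEEproof}
We may assume that $a_1,a_2$ generate $G$. Since the bound is linear, we may also fix the public randomness. Extend the protocol as in Lemma~\ref{lm:add}, let $\cD$ refer to the extended protocol, and choose $t$ by Lemma~\ref{lm:scale}. Put
\[
\alpha\deq\PP\big(\widehat\Gamma\ne\Gamma(W)\big)+\frac{\cD+1}{\log d}.
\]
By Lemma~\ref{lm:sdpi}, $\cD\le\kappa(\cI+d^{0.91})/d=\kappa\cI/d+o(1)$. It therefore suffices to reach a contradiction when $\alpha$ is below a small absolute constant.

\smallskip
\noindent{\em Step 1: the effect of a flip is predictable.} Let
\[
c_j\deq\Gamma_{j-1}(W)\,a_j^{-W_j}\,\Gamma_{j-1}(W)^{-1}.
\]
Then $\Gamma(W^j)=c_j\Gamma(W)$, and $\Gamma(W^{jk})=c_jc_k\Gamma(W)$ for $j<k$. By Lemma~\ref{lm:comp}, with probability $1-O(\alpha)$ we have $J\ne J'$ and $\Gamma(W^{JJ'})=\widehat\Gamma=\Gamma(W)$. On this event $c_J=c_{J'}^{-1}$.

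We generate $J'$ by rejection sampling. Draw $A_1,\ldots,A_{N^3}$ uniformly from $[d]$ and $U_1,\ldots,U_{N^3}$ uniformly from $[0,1]$, independently of everything else. Take the first $A_i$ with $U_i\le\rho(A_i|S,J)\,d/N^2$. Each trial succeeds with probability $N^{-2}$, so all of them fail with probability at most $e^{-N}$. By averaging, we can fix all the $A_i$ and $U_i$ and keep the error probability $O(\alpha)$.

Call $\Xi\deq(c_{A_1},\ldots,c_{A_{N^3}})$ the advice. It takes at most $|G|^{N^3}=e^{o(t)}$ values. We have found functions $\widehat c_j(S,\Xi)$ with
\begin{equation}\label{eq:chat}
\sum_{j=1}^d\PP(\widehat c_j\ne c_j)=O(\alpha d).
\end{equation}

\smallskip
\noindent{\em Step 2: the hidden flips can be located.} For $0\le v\le d-2$, let $\iota_v$ be conjugation by $\Gamma_v(W)$. This automorphism of $G$ is determined by $(c_{v+1},c_{v+2},W_{v+1},W_{v+2})$. Indeed,
\[
\iota_v(a_{v+1})=c_{v+1}^{-W_{v+1}},\qquad
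\iota_v(a_{v+2})=x^{-1}c_{v+2}^{-W_{v+2}}x,\quad\text{where } x=\iota_v(a_{v+1})^{(1+W_{v+1})/2},
\]
and $a_{v+1},a_{v+2}$ generate $G$. Since $Z$ and $W$ differ in at most $t$ places, \eqref{eq:chat} gives automorphisms $\widehat\iota_v(S,\Xi)$ with $\sum_v\PP(\widehat\iota_v\ne\iota_v)=O(\alpha d)$.

Let $L\deq\lfloor\sqrt\alpha\,d/t\rfloor$. Choose a residue class modulo $L$ in which the expected number of $v$ with $\widehat\iota_v\ne\iota_v$ is $O(\alpha d/L)=O(\sqrt\alpha\,t)$. Its points cut $[d]$ into cells $(v,v+L]$ and at most two end cells of length at most $L+1$. \emph{Mark} the cell $(v,v+L]$ if $\widehat\iota_v^{\,-1}\circ\widehat\iota_{v+L}$ differs from conjugation by $\Gamma_v(Z)^{-1}\Gamma_{v+L}(Z)$. End cells are not marked. The marks depend only on $(S,\Xi)$.

Suppose that the estimates at both ends of a cell are correct. If the cell contains no $F_l$, it is unmarked. If it contains $F_l$ for exactly one $l$, the products of $W$ and of $Z$ over the cell differ by a conjugate of $a_1^{\pm1}$ or $a_2^{\pm1}$. Such an element is not central, so the cell is marked. Hence the number of marked cells is at most $t$ plus twice the number of incorrect estimates at the cut points.

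Call $l\in[t]$ \emph{exceptional} if the cell of $F_l$ is unmarked, or contains $F_k$ for some $k\ne l$, or contains $F_l'$. As the $F_l$ are i.i.d.\ uniform, the first two cases contribute $O(\sqrt\alpha\,t)$ indices in expectation. For the third, let $\nu(C)$ be the fraction of the $F_k$ that lie in the cell $C$. The law of $F$ given $(\Pi,Z)$ is exchangeable. So $F_l$ and $F_l'$ share a cell with probability
\[
\E\sum_C\E[\nu(C)|\Pi,Z]^2\le\E\sum_C\nu(C)^2\le\frac1t+\frac{L+1}{d}.
\]
Let $\cE$ be the event that, for \emph{some} value of the advice, at most $1.01t$ cells are marked and at most $0.01t$ indices are exceptional. For small $\alpha$ and large $d$, Markov's inequality gives $\PP(\cE)\ge\frac12$.

\smallskip
\noindent{\em Step 3: a small ball bound.} Fix $S$ and a value of the advice that marks at most $1.01t$ cells. We count how many of the $2^t$ orderings of the pairs have at most $0.01t$ exceptional indices.

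First specify the exceptional indices, their orderings, and the set of cells occupied by the other $F_l$. This set consists of all but at most $0.02t$ of the marked cells. With $h$ the binary entropy function, the number of choices is at most
\[
\exp\big\{t\,\big(h(0.01)+0.01\log2+1.01\,h(0.02)\big)\big\}\le e^{0.17t}.
\]
Now view each remaining pair as an edge between two distinct cells, directed towards the cell of $F_l$. All in-degrees have been specified, and each is $0$ or $1$. Two orientations with the same in-degrees differ by the reversal of a union of directed cycles. When in-degrees are at most $1$, directed cycles are disjoint, and here each has at least two edges. So at most $2^{t/2}$ orientations are possible. Summing over the advice, for large $d$,
\[
Q_S(\cE)\le e^{o(t)}\,e^{0.17t}\,2^{-t/2}\le e^{-t/6}.
\]
Data processing, applied to $\I_{\cE}$ as in the proof of \cite[Theorem~1]{XR}, gives
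\[
\E\,D\big(P_{F,F'|S}\,\|\,Q_S\big)\ge\frac{t}{12}-\log2 .
\]
By Lemma~\ref{lm:scale} the left side is $O(\alpha t)$. This is a contradiction for small $\alpha$.
\end{IEEEproof}

Since Theorem~\ref{th:group} is stated in terms of $\cI$, it also accounts for channel noise. Suppose that each of $m$ processors forms a $b$-bit message and sends it by $T$ uses of its own memoryless channel. Let the channel have finite output alphabet $\mathsf V$, capacity $C$, and SDPI constant $\eta$ for relative entropy. Put $\eta_T\deq1-(1-\eta)^T$.

\begin{corollary}\label{co:noisy}
Let $a_1a_2\ne a_2a_1$, $n=1$, $\delta\le\frac12$ and $mT\lceil\log_2|\mathsf V|\rceil\le d^{1.01}$. For large $d$, estimating $\Gamma(W)$ with error probability at most $c_0/2$ requires
\[
m\,\min\{b\,\eta_T,\ CT\}=\Omega\big(\delta^{-2}d\log d\big).
\]
\end{corollary}
\begin{IEEEproof}
Each processor contributes to $\cI$ at most the mutual information between its message and its channel outputs. This is at most $CT$, and at most $\eta_Tb\log2$ by \cite[Lemma~3]{XR}. Also $\kappa=O(\delta^2)$. Apply Theorem~\ref{th:group} with the channel outputs as the transcript.
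\end{IEEEproof}

We now turn to a general deterministic finite automaton with input alphabet $\{\pm1\}$ and an output attached to each state. Let $\varphi(w)$ be the output after reading $w$. Without loss of generality the automaton is minimal: all states are reachable, and any two are distinguished by some continuation. The relevant group is built from standard notions \cite{Straubing}.
\begin{itemize}
\item A word $y$ induces a map $[y]$ on the states. Maps are composed from left to right, so $[yy']=[y][y']$.
\item The sets $\cS_k\deq\{[y]:|y|=k\}$ satisfy $\cS_k\cS_l=\cS_{k+l}$. By finiteness there is $s\ge1$ with $\cS_s\cS_s=\cS_s$. Write $\cS$ for this semigroup.
\item Let $e\in\cS$ be an idempotent whose image is as small as that of any element of $\cS$. One is obtained by taking a suitable power of an element with smallest image. Fix a word $z$ of length $s$ with $[z]=e$.
\item Every element of $G\deq e\cS e$ permutes the image of $e$ and is determined by this permutation. So $G$ is a group with identity $e$. We call it the \emph{group of the automaton}. Its isomorphism type does not depend on the choices made.
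\end{itemize}
Let $B^*(d)$ be the least $B$ such that, for every length $d'\le d$, some protocol writing at most $B$ bits estimates $\varphi(W)$ with error probability at most $p$ when $W$ is uniform on $\{\pm1\}^{d'}$. We include all lengths up to $d$ because an automaton may, for example, have constant output on words of odd length.

\begin{theorem}\label{th:tri}
Fix a minimal automaton with group $G$, and $\delta\in(0,1)$. There are $p_0>0$, depending only on the automaton, and $n_0$, depending also on $\delta$, such that for all fixed $p\in(0,p_0]$ and $n\ge n_0$,
\[
B^*(d)=\begin{cases}
O(1), & \text{if $G$ is trivial},\\
\Theta(d), & \text{if $G$ is nontrivial and abelian},\\
\Theta(d\log d), & \text{if $G$ is nonabelian}.
\end{cases}
\]
For every fixed $\eps\in[0,\frac12)$, the same orders are achieved without interaction over independent ${\rm BSC}(\eps)$ links, when cost is the total number of channel uses. The condition $n\ge n_0$ is used only for the upper bound in the second case, and $n_0=1$ suffices if both letters permute the states.
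\end{theorem}

We derive the converses from the next lemma, which is proved in Appendix~\ref{app:red}. It allows some coordinates to be revealed for free, as will be needed in Section~\ref{sec:bc}.

\begin{lemma}\label{lm:red}
If $G$ is nontrivial, there are $p_0,\theta,c,d_0>0$, depending only on the automaton, with the following property. Let $d\ge d_0$. Suppose that for every $d'\le d$ some protocol writing at most $B$ bits estimates $\varphi$ with error probability at most $p_0$, where all parties may be told a fixed set of at most $\theta d$ coordinates. Then $B\ge c\,\Lambda^{-3ns}d$. If moreover $G$ is nonabelian and $\Lambda^{ns}\le\frac12\log d$, then $B\ge c\,\Lambda^{-3ns}d\log d$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{th:tri}]
Lemma~\ref{lm:red} gives both converses. For the upper bounds, note that a coordinate can be learned with error probability $\beta$ from $O(\log(1/\beta))$ processors, each sending one sample of it. So all of $W$ can be learned with $O(d\log d)$ channel uses.

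Now cut $W$ into blocks of length $s$ and a shorter remainder. With probability at least $1-p/3$, a block equal to $z$ occurs within $O(1)$ blocks of each end. The coordinates in these two end regions can be learned with error probability $p/3$ at cost $O(1)$. It remains to find the map induced by the part of $W$ from the first $z$-block to the last, inclusive. This map lies in $e\cS e=G$. If $G$ is trivial, we are done. If $G$ is abelian, Appendix~\ref{app:ab} shows how to find the map with error probability $p/3$ and $O(d)$ channel uses.
\end{IEEEproof}

We do not know whether the condition $n\ge n_0$ can be removed for every automaton. The following examples illustrate the three cases, for small constant $p$ and any fixed $n\ge1$.

\medskip
\noindent{\bf Example 1: The last run.} Let $\varphi$ be the parity of the length of the final run of $+1$'s. The letter $-1$ resets the automaton, so $G$ is trivial and $B^*(d)=O(1)$.

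\medskip
\noindent{\bf Example 2: Divisibility by three.} Read $W$ as a binary numeral, and let $\varphi$ indicate whether it is divisible by $3$. The letters act on $\mathbb Z_3$ by $x\mapsto2x$ and $x\mapsto2x+1$. These maps generate the nonabelian group of all permutations of $\mathbb Z_3$. Words of even length, however, act as translations. Hence $G=\mathbb Z_3$ and $B^*(d)=\Theta(d)$.

\medskip
\noindent{\bf Example 3: Add or negate.} Let the letters act on $\mathbb Z_3$ by $x\mapsto x+1$ and $x\mapsto-x$, starting from $0$, and let $\varphi$ indicate whether the final state is $0$. The identity is induced by words of lengths $2$ and $3$, so every permutation is induced by words of every large length. Hence $G$ is nonabelian and $B^*(d)=\Theta(d\log d)$.

\section{A result for noisy broadcast networks}\label{sec:bc}

In the network of \cite{Gallager}, node $j\in[d]$ holds $W_j$, and a receiver with no input must find $\varphi(W)$. Nodes broadcast single bits according to a schedule fixed in advance. Each bit may depend on the sender's input, its private randomness and all it has heard. Every other party hears the bit through an independent ${\rm BSC}(\eps)$. (Adaptive schedules that allow collisions give a different model \cite{EKS}, which we do not treat.) Let $T^*(d)$ be the least number of broadcasts that suffices for error probability $p$, under the uniform prior, at every length $d'\le d$.

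\begin{theorem}\label{th:bc}
Fix a minimal automaton with group $G$, and $\eps\in(0,\frac12)$. There is $p_0>0$, depending only on the automaton, such that for all fixed $p\in(0,p_0]$,
\[
T^*(d)=\begin{cases}
O(1), & \text{if $G$ is trivial},\\
\Theta(d), & \text{if $G$ is nontrivial and abelian},\\
\Theta(d\log\log d), & \text{if $G$ is nonabelian}.
\end{cases}
\]
\end{theorem}
\begin{IEEEproof}
Put $\delta=1-2\eps$. We begin with the upper bounds. If $G$ is trivial, the $O(1)$ nodes near the two ends repeat their inputs. If $G$ is abelian, every node broadcasts its input $An_0$ times, for a large constant $A$. Each node can then act as $A$ processors with $n_0$ samples, generating the samples of its own input privately. These $Ad$ processors run the noninteractive scheme of Theorem~\ref{th:tri}. In all cases, Gallager's scheme \cite{Gallager} delivers all of $W$ with $O(d\log\log d)$ broadcasts, for any fixed error probability.

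For the converses we use the simulation of \cite{GKS}; see also \cite[Claim~27]{DKMR}. Suppose that $T\ge1$ broadcasts suffice at all lengths up to $d$, and put $n=\lceil T/(\theta d)\rceil$. At each length, fewer than $\theta d$ nodes speak more than $n$ times. Reveal their inputs.

Assign a processor with $n$ samples to each node and to the receiver. Its task is to generate what that party hears. When node $j$ is due to speak, its processor writes the bits $y_{+1}$ and $y_{-1}$ that the node would send on inputs $+1$ and $-1$. If these agree, or if $W_j$ was revealed, the broadcast bit is known and each listener adds its own noise. Otherwise each listener takes an unused sample $x$ of $W_j$ and records $y_x$. This reproduces the joint law of $W$ and all receptions. At the end the receiver's processor writes the estimate.

We have obtained protocols with $B=2T+O(1)$, to which Lemma~\ref{lm:red} applies. Either $T>\theta d$, or $n=1$ and the lemma gives $T=\Omega(d)$. Now let $G$ be nonabelian. Since $B=O(nd)$, the lemma shows that either $\Lambda^{ns}>\frac12\log d$ or $n\Lambda^{3ns}=\Omega(\log d)$. In both cases $n=\Omega(\log\log d)$, and hence $T=\Omega(d\log\log d)$.
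\end{IEEEproof}

A protocol with worst-case error probability $\frac13$ can be repeated a constant number of times to reach error probability $p_0$. The converses in Theorems~\ref{th:tri} and~\ref{th:bc} therefore hold under that criterion too. We make no such claim for the $O(1)$ and $O(d)$ upper bounds, which use the uniform prior.

\appendices

\section{Proof of Lemma~\ref{lm:sdpi}}\label{app:sdpi}
Let $\ell(x)\deq(1-\delta x)/(1+\delta x)$ for $x=\pm1$. By \eqref{eq:rect},
\begin{equation}\label{eq:lam}
\lambda_{ij}\deq\frac{p_i(W^j)}{p_i(W)}=\E\big[\ell(W_jX_{ij})\,\big|\,\Pi,W\big]\in[\Lambda^{-1},\Lambda],\qquad\E\lambda_{ij}=1 .
\end{equation}
For every $\lambda>0$,
\begin{equation}\label{eq:log}
0\le\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda .
\end{equation}
Together with Pinsker's inequality, this gives
\[
\E[-\log\lambda_{ij}]\le\Lambda\,\E(\lambda_{ij}-1)^2\le\kappa\,I(X_{ij};\Pi|W).
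\]
Sum over $i$ and $j$. The left sides add up to $d\,\cD$. Since the $X_{ij}$ are independent given $W$, the right sides add up to at most $\kappa\cI$.

\section{Proof of Lemma~\ref{lm:add}}\label{app:add}
Write $\partial_jg(w)\deq g(w^j)-g(w)$.

\smallskip
\noindent{\em Third differences for one processor.} Fix $\pi$, $i$ and $w$, and suppose that $p_i(w)\ge e^{-K}$ with $K\ge0$ and $\tau\deq\Lambda\sqrt{(K+3)/d}\le1$. We claim that, for i.i.d.\ uniform $j_1,j_2,j_3$,
\begin{equation}\label{eq:third}
\E\Big[\big|\partial_{j_1}\partial_{j_2}\partial_{j_3}\log p_i(w)\big|\,\I\{j_1,j_2,j_3\text{ distinct}\}\Big]=O(\Lambda^{12}\tau^3).
\end{equation}
Let $\mu$ be the law of $X_i$ given $W=w$, and let $\nu$ have density $f_i/p_i(w)\le e^K$ with respect to $\mu$. Put $L_j\deq\ell(w_jX_{ij})$. Under $\mu$ the $L_j$ are independent, with mean $1$ and variance at most $\Lambda$. Flipping a set $A$ of coordinates multiplies $p_i(w)$ by $\E_\nu\prod_{j\in A}L_j$. Define $m_A\deq\E_\nu\prod_{j\in A}(L_j-1)$.

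We use the following form of hypercontractivity \cite[Theorem~10.21]{OD}. If $g$ has degree at most $k$ on a finite product space in which every value of every coordinate has probability at least $\lambda$, then $\|g\|_q\le(q/\lambda)^{k/2}\|g\|_2$ for $q>2$. Apply this with $\lambda=1/(2\Lambda)$, $q=K+3$ and $g=\sum_{|A|=k}m_A\prod_{j\in A}(L_j-1)$. By H\"older's inequality,
\[
\sum_{|A|=k}m_A^2=\E_\nu g\le e^{K/q}\|g\|_q\le e\,\big(2\Lambda^2(K+3)\big)^{k/2}\Big(\sum_{|A|=k}m_A^2\Big)^{1/2}.
\]
Hence $d^{-k}\sum_{|A|=k}m_A^2=O(\tau^{2k})$ for $k=1,2,3$.

Abbreviate three distinct indices to $1,2,3$. Put $\lambda_a\deq\E_\nu L_a\ge\Lambda^{-1}$ and $\zeta_A\deq\E_\nu\prod_{a\in A}(L_a/\lambda_a-1)$. Then
\[
\zeta_{12}=\frac{m_{12}-m_1m_2}{\lambda_1\lambda_2},\qquad
\zeta_{123}=\frac{m_{123}-m_1m_{23}-m_2m_{13}-m_3m_{12}+2m_1m_2m_3}{\lambda_1\lambda_2\lambda_3}.
\]
Over the random indices, these have mean squares $O(\Lambda^4\tau^4)$ and $O(\Lambda^6\tau^6)$. The third difference equals
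\[
\log(1+\zeta_{12}+\zeta_{13}+\zeta_{23}+\zeta_{123})-\log(1+\zeta_{12})-\log(1+\zeta_{13})-\log(1+\zeta_{23}),
\]
and each logarithm has argument at least $\Lambda^{-6}$. By \eqref{eq:log}, its absolute value is at most
$|\zeta_{123}|+O(\Lambda^6)(\zeta_{12}^2+\zeta_{13}^2+\zeta_{23}^2+\zeta_{123}^2)$. This proves \eqref{eq:third}.

\smallskip
\noindent{\em The extension.} Let $b_i$ be the number of bits written by processor $i$ in the original protocol. Call $i$ heavy if $b_i>d^{0.8}$, and light otherwise. The set $H$ of heavy processors is determined by the transcript, and $|H|\le d^{0.21}$. Let $r_0\deq\lfloor d^{0.7}\rfloor$. Draw $r$ uniformly from $\{0,\ldots,r_0-1\}$, and then $r$ i.i.d.\ uniform coordinates, all publicly. Every heavy processor writes its samples of these coordinates. This takes at most $d^{0.91}$ bits and does not change the factors $p_i$ of the light processors. From now on $\Pi$ is the extended transcript.

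We work on the event that $J,F_1,\ldots,F_t$ are distinct. It fails with probability at most $(t+1)^2/d$.

\smallskip
\noindent{\em Heavy processors.} Let $X_{H,J}$ be the heavy processors' samples of coordinate $J$. We may regard $J$ as the $(r+1)$st random coordinate. The chain rule over $r_0$ such coordinates then gives
\[
I(F;X_{H,J}\,|\,\Pi,Z,J)\le\frac{t\log d}{r_0},
\]
because $F$ has entropy $t\log d$. Let $\Delta$ be the total variation distance between the laws of $X_{H,J}$ given $(\Pi,Z,J,F)$ and given $(\Pi,Z,J)$. By Pinsker's inequality, $\E\Delta\le\sqrt{t\log d/r_0}$.

Define $\bar\lambda_{iJ}\deq\E[\ell(Z_JX_{iJ})|\Pi,Z,J]$. On our event $Z_J=W_J$, so \eqref{eq:lam} gives $|\log\lambda_{iJ}-\log\bar\lambda_{iJ}|\le\Lambda^2\Delta$ for $i\in H$. Replacing $\sum_{i\in H}\log\lambda_{iJ}$ by $\sum_{i\in H}\log\bar\lambda_{iJ}$, which is a function of $(\Pi,Z,J)$, thus causes an expected error at most
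$\Lambda^2d^{0.21}\sqrt{t\log d/r_0}\le d^{-0.1}$.

\smallskip
\noindent{\em Light processors.} During the original protocol, the running value of $2^{-b_i}/p_i(W)$ is a supermartingale given $W$, with initial value $1$. Indeed, when processor $i$ writes a bit, $p_i(W)$ is multiplied by the conditional probability of that bit. By Markov's inequality and $m\le B$, with probability at least $1-1/d$,
\[
\log\frac1{p_i(W)}\le b_i\log2+3\log d\qquad\text{for all light } i .
\]
Restrict to this event too. Each flip changes $p_i$ by a factor of at most $\Lambda$. So $p_i(w)\ge e^{-K_i}$ for all $w$ within distance $t$ of $W$, where $K_i\deq b_i\log2+3\log d+t\log\Lambda$. For light $i$ we have $K_i+3\le2d^{0.8}$, and $\sum_i(K_i+3)=O(Bt\log d)$. The corresponding values $\tau_i$ are therefore at most $1$, and
\begin{equation}\label{eq:tau}
\sum_{i\notin H}\tau_i^3=O\big(\Lambda^3\,t\,d^{-0.09}\log d\big).
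\end{equation}
Let $g\deq\sum_{i\notin H}\partial_J\log p_i$. Since $W=Z^F$, telescoping twice gives
\[
g(W)-g(Z)-\sum_{l=1}^t\partial_{F_l}g(Z)=\sum_{k<l}\partial_{F_k}\partial_{F_l}\,g\big(W^{F_k\cdots F_t}\big).
\]
Removing $F_k$ and $F_l$ from the flips in the argument does not change the absolute value of the $(k,l)$ term. The resulting point is within distance $t$ of $W$, and $(J,F_k,F_l)$ is independent of this point and of $(W,\Pi)$. By \eqref{eq:third} and \eqref{eq:tau}, the right side has expected absolute value $O(\Lambda^{15}t^3d^{-0.09}\log d)\le d^{-0.05}$ on our events.

Now take $u_0=g(Z)+\sum_{i\in H}\log\bar\lambda_{iJ}$ and $u_1(\Pi,Z,J,k)=\partial_kg(Z)$. Markov's inequality gives \eqref{eq:add} for large $d$.

\section{Proof of Lemma~\ref{lm:comp}}\label{app:comp}
Let $Y\deq(\Pi,Z,F,F')$. Let $Y^j$ and $S^j$ be obtained by flipping coordinate $j$ of $Z$. With $\bar p(\pi|z)\deq\E\,p(\pi|z^F)$, the law of $Y$ is
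\[
q(\pi,z,f,f')=2^{-d}d^{-2t}\,\frac{p(\pi|z^f)\,p(\pi|z^{f'})}{\bar p(\pi|z)} .
\]
Let $\mathsf P$ and $\mathsf Q$ be the laws of $(Y^J,J)$ and $(Y,J)$. Their likelihood ratio is $R(y,j)=q(y^j)/q(y)$. All expectations below are under $\mathsf Q$.

Apply \eqref{eq:add} to $F$ and to $F'$. The sum $u_1(\Pi,Z,J,F_l)+u_1(\Pi,Z,J,F_l')$ does not depend on the order of the pair. So there is a positive function $g(S,J)$ such that
\begin{equation}\label{eq:Rg}
\mathsf Q\big(|\log R-\log g|>2d^{-0.02}\big)\le2d^{-0.02}.
\end{equation}
By nonnegativity of relative entropy,
\[
\E\log\frac1R=2\cD-\E\log\frac{\bar p(\Pi|Z)}{\bar p(\Pi|Z^J)}\le2\cD .
\]
Also $\E(\log R)_+\le\E R=1$. Since $R(y^j,j)=1/R(y,j)$, Markov's inequality gives
\[
\E(R-N)_+\le\mathsf P(R>N)=\mathsf Q(R<1/N)\le\frac{2\cD+1}{\log N}.
\]
Let $\gamma(S)\deq d^{-1}\sum_j\min\{g(S,j),N\}$ and $\widehat g(S,j)\deq\min\{g(S,j),N\}\,\I\{\gamma(S)\ge1/N\}$. By \eqref{eq:Rg},
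\[
\beta\deq\E|R-\widehat g|\le\frac{2\cD+1}{\log N}+4Nd^{-0.02}+\frac1N=O\Big(\frac{\cD+1}{\log d}\Big).
\]
Set $\rho_0(j|S)\deq\widehat g(S,j)/(d\gamma(S))$ if $\gamma(S)\ge1/N$, and $\rho_0(j|S)\deq1/d$ otherwise. Then $\rho_0\le N^2/d$.

The measure $\widehat g\,\mathsf Q$ is within $\ell_1$ distance $\beta$ of $\mathsf P$. It is unchanged if its last coordinate is redrawn from $\rho_0$. The same operation therefore moves $\mathsf P$ by at most $\beta$ in total variation. In other words, if $J'\sim\rho_0(\cdot|S^J)$, the laws of $(Y^J,J')$ and $(Y^J,J)$ are within $\beta$. Applying $(y,j)\mapsto y^j$ shows that the laws of $Y^{JJ'}$ and $Y$ are within $\beta$. Take $\rho(\cdot|S,j)\deq\rho_0(\cdot|S^j)$.

\section{Proof of Lemma~\ref{lm:scale}}\label{app:scale}
Let $\phi(l)\deq I(F_1;\Pi,W^{F_1\cdots F_l})$ and $\bar\phi(t)\deq t^{-1}\sum_{l\le t}\phi(l)$. Since $W^{F_1}$ is independent of $F_1$, the variational upper bound on mutual information gives $\phi(1)\le\cD$. A known flip can be undone, so the chain rule and symmetry give
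\[
I(F;\Pi,Z)=\sum_{l=1}^tI(F_l;\Pi,Z|F_{l+1},\ldots,F_t)=t\,\bar\phi(t).
\]
Let $\Delta_t$ be the expected divergence of $P_{F|\Pi,Z}$ from the product of its marginals. Then $\Delta_t=t(\bar\phi(t)-\phi(t))$, and hence
\[
\sum_{t\ge2}\frac{1}{t-1}\cdot\frac{\Delta_t}{t}=\sum_{t\ge2}\big(\bar\phi(t-1)-\bar\phi(t)\big)\le\cD .
\]
All terms are nonnegative, and the weights $1/(t-1)$ add up to $\Omega(\log d)$ over $[d^{0.005},d^{0.01}]$. So $\Delta_t=O(t\cD/\log d)$ for some $t$ in this interval.

The law of $(F,F')$ given $(\Pi,Z)$ has expected divergence $2\Delta_t$ from the product of its $2t$ marginals. Under that product, the conditional law given $S$ is $Q_S$. The chain rule for divergence completes the proof.

\section{Proof of Lemma~\ref{lm:red}}\label{app:red}
Implied constants here depend only on the automaton.

\smallskip
\noindent{\em From outputs to group elements.} Two distinct elements of $G$ differ on some state. By minimality, there are words $x_1,x_1',\ldots,x_R,x_R'$ such that the outputs $\varphi(x_r\,z\,y\,z\,x_r')$, $r\le R$, determine $e[y]e\in G$ whenever $s$ divides $|y|$. Let $y$ be uniform, of the largest length divisible by $s$ for which all these words have length at most $d$. Run the $R$ protocols on separate processors, which generate the samples of the fixed letters themselves. Fixing $O(1)$ letters multiplies an error probability by $O(1)$. So we can estimate $e[y]e$ with $RB$ bits and error probability $O(p_0)$.

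Take $\theta=1/(4Rs)$ and cut $y$ into blocks of length $s$. Call a block free if none of its coordinates is revealed in any of the $R$ runs. For large $d$, at least $d/(2s)$ blocks are free.

\smallskip
\noindent{\em Embedding a product in a uniform word.} Choose $a_1,a_2\in G\setminus\{e\}$, noncommuting if $G$ is nonabelian. For each $g\in G\setminus\{e\}$ fix a word $z_g$ of length $s$ with $[z_g]=g$. Let $k\deq\lfloor2^{-s}d/(2s)\rfloor$.

Scan the blocks from left to right, declaring each one public or hidden. Let $y^\circ$ be the part already scanned, with each hidden block replaced by $z$. Suppose that $j-1<k$ blocks have been hidden and that the next block is free. Put
\[
\sigma\deq e[y^\circ]e,\qquad g\deq\sigma^{-1}a_j\sigma .
\]
If the block equals $z$ or $z_g$, hide it, and set $W'_j=-1$ or $W'_j=+1$ respectively. In every other case make the block public.

The word $z_g$ depends only on public data. Until $k$ blocks have been hidden, each free block is hidden with probability $2^{1-s}$. So the scan hides $k$ blocks with probability $1-o(1)$. Given the public data of such a scan, $W'$ is uniform on $\{\pm1\}^k$.

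After $j$ blocks have been hidden, the scanned part $y'$ satisfies $e[y']=\Gamma_j(W')\,e[y^\circ]$. Indeed, a public block multiplies both sides on the right by the same map. For a hidden block, use $g=eg$ and $\sigma g=a_j\sigma$. At the end of the scan, therefore,
\[
e[y]e=\Gamma_k(W')\cdot e[y^\circ]e ,
\]
and the last factor is public. Drawing the public data as public randomness, we obtain a protocol for $\Gamma_k(W')$ with $RB$ bits and error probability $O(p_0)+o(1)$.

Each letter of the $j$th hidden block is a constant or $\pm W'_j$. So a processor can simulate its samples of $y$ from $ns$ samples of each $W'_j$. The two laws $P_\pm$ of these samples have likelihood ratio in $[1/\Lambda',\Lambda']$, where $\Lambda'\deq\Lambda^{ns}$. They can be simulated from a single sample with parameter $\Lambda'$: on seeing $\pm1$, draw from $(\Lambda'P_\pm-P_\mp)/(\Lambda'-1)$. We are now in the setting of Section~\ref{sec:tools}, with dimension $k$ and $\kappa\cI\le\Lambda^{3ns}RB$.

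\smallskip
\noindent{\em The two bounds.} Every single flip changes $\Gamma_k$. If the error probability is at most $\frac14$, the laws of $(\Pi,W')$ and $(\Pi,(W')^J)$ are thus at total variation distance at least $\frac12$. Pinsker's inequality gives $\cD\ge\frac12$, and Lemma~\ref{lm:sdpi} gives the first bound.

For the second bound, note that $\Lambda'\le\frac12\log d\le\log k$. If $RB>k^{1.01}$, there is nothing to prove. Otherwise apply Theorem~\ref{th:group}, with $p_0$ small enough that the error probability is at most $c_0/2$.

\section{The scheme for abelian groups}\label{app:ab}
As in the Hamming weight scheme of \cite{GKS}, we estimate an integer to within $\frac12$ by averaging. Write $G$ as a product of cyclic groups. It suffices to treat one factor $\mathbb Z_q$, with arbitrarily small constant error probability.

\smallskip
\noindent{\em An integer representative.} Consider an interval $I$ of $l\ge2$ consecutive blocks. If its first and last blocks equal $z$ and no other block does, let $\psi_I(w)\in\{0,\ldots,q-1\}$ be the component of $[w_I]\in G$ in our factor. Otherwise let $\psi_I(w)=0$. Since $e$ is idempotent, the component we need is $\Psi(W)\bmod q$, where $\Psi\deq\sum_I\psi_I$.

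By majority vote, each processor obtains a copy $X$ of $W$ through a binary symmetric channel with correlation $\delta_n$, where $\delta_n\to1$ as $n\to\infty$. Let $M$ be the inverse of the noise operator of this channel, so that $\E[M\Psi(X)|W]=\Psi(W)$. On one coordinate $M$ has entries $(1\pm\delta_n^{-1})/2$, and so has norm at most $\delta_n^{-1}$ on $L^4$ of the uniform measure. Hence
\[
\|M\psi_I\|_4\le q\,\delta_n^{-sl}\,(1-2^{-s})^{(l-2)/4}.
\]
Choose $n_0$ so that this decays geometrically in $l$ for $n\ge n_0$. The vector $X$ is uniform, and the intervals of $l$ blocks split into $l$ families of disjoint intervals. Each family gives a sum of at most $d$ independent terms. Its centered $L^4$ norm is $O(\sqrt d\,)$ times the bound above. Summing over families and over $l$, we find that
\[
U\deq\frac{M\Psi(X)-\E\Psi(W)}{\sqrt d}\qquad\text{satisfies}\qquad\E U^4=O(1).
\]
If both letters permute the states, then $e$ is the identity and every block induces an element of $G$. We can then take $\Psi$ to be a sum over single blocks, and $\E U^4=O(1)$ holds for every $n\ge1$.

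\smallskip
\noindent{\em Averaging over noisy links.} We treat the positive part $U_+$; the negative part is handled in the same way. Let $U_0\deq U_+\I\{U_+\le1\}$, and let $U_k\deq U_+\I\{2^{k-1}<U_+\le2^k\}$ for $1\le k\le\lceil\log_2d\rceil$. Assign $\lceil Ad2^{-k}\rceil$ processors to level $k$, where $A$ is a large constant.

Each of these processors draws a bit with mean $2^{-k}U_k$. It sends the bit by a repetition code of odd length $O(k+1)$ with error probability $\eps_k\le2^{-4k-2}$. If $V$ is the decoded bit, then $2^k(V-\eps_k)/(1-2\eps_k)$ has mean $\E[U_k|W]$ given $W$. Its second moment is $O(4^{-k})$, because $\PP(V=1)=O(2^{-4k})$.

Average these statistics within each level, and add the levels. The processors are independent given $W$, so the expected conditional variance is $O(1/(Ad))$. The expected squared bias from values above $d$ is at most $\E[U^2\I\{|U|>d\}]=O(d^{-2})$. We thus estimate $\Psi(W)$ with mean squared error $O(1/A+1/d)$. By Chebyshev's inequality, rounding recovers $\Psi(W)$ with probability $1-O(1/A+1/d)$. The scheme is noninteractive, and the number of channel uses is $\sum_k\lceil Ad2^{-k}\rceil\,O(k+1)=O(Ad)$.

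\end{document}
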